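# The Limits of Asynchronous Cost Collection in Markov Decision Processes With Random Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Katsikopoulos and Engelbrecht proposed a reduction for discounted Markov decision processes (MDPs) whose observations arrive in order, separated by independent, identically distributed gaps. Each cost is collected when its effect is observed, and the discounting factor γ is adjusted. We show that this reduction does not preserve optimal policies, and we determine how far it can be improved. Let costs lie in [0, 1], let $H=1/(1-\gamma)$, and let the gaps be bounded, with mean $m$ and variance $\sigma^2>0$. Suppose first that decisions never pause. The worst-case loss over all finite MDPs and gap distributions is exactly $\gamma/(1-\gamma^2)$. For a fixed distribution it is asymptotic to $\sigma(2m)^{-3/2}\sqrt H$ as $\gamma\to1$, and no nonnegative discounting schedule chosen independently of the MDP improves the constant. If a constant discounting factor is combined with delay-dependent cost multipliers between 1 and $H^b$, the best constant is multiplied by exactly $\max\{0,1-2b/(m-1)\}$. If decisions pause at a fixed lag larger than the shortest gap, the best schedule still loses order $\sqrt H$. The reduction becomes exact if its gap distribution is suitably changed.**

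***Index Terms*—Asynchronous cost collection, discounting, lower bounds, Markov decision processes (MDPs), random delays.**

## I. Introduction

Katsikopoulos and Engelbrecht [1] introduced asynchronous cost collection to simplify MDPs with delays. An MDP has a finite state space $S$, a finite action set $A$, transition matrices $P_A$, and a cost function $g$, which we normalize to take values in $[0,1]$. From a known initial state, the decision maker seeks a policy $\pi$ that minimizes

$$V^\pi=E_\pi\Big[\sum_{j\ge0}\gamma^j g(s_j,a_j)\Big],\qquad 0<\gamma<1 .$$

Total costs therefore lie between $0$ and $H=1/(1-\gamma)$.

When states are observed late, the Markov property is recovered by augmenting the last observed state with the actions taken since (Altman and Nain [2]; see also Bertsekas [3]). The cost of an augmented state is then a conditional expectation, whose computation requires $P_A$. The idea of [1] is to wait instead, and to collect each cost once the transition that follows it has been observed. For constant delays, this preserves the ordering of policies.

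For random delays, [1] considers a serial medium, such as a laboratory that analyzes one sample at a time. Successive observations are separated by independent gaps, each distributed as $X$. (In the notation of [1], $X=O+1$.) Lemma 2 of [1] asserts that asynchronous collection still preserves optimal policies if $\gamma$ is replaced by the solution $\beta_0\in(0,1)$ of

$$E[\beta_0^{X}]=\gamma. \tag{1}$$

Result 2 of [1], which adds action delays, rests on this lemma.

Random delays have since been studied in reinforcement learning. Bouteiller *et al.* [4] and Nath, Baranwal, and Khadilkar [5] use other delay models, and [5] states an analogous reduction for its model. Chen *et al.* [6] use the serial model and prove that collecting past rewards is exact in undiscounted finite-horizon problems. Sintes, Bušić, and Zhu [7] strengthen the equivalence of constant observation and action delays. We know of no earlier counterexample to the discounted reduction, and of no upper or lower bound on its error.

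The proof in [1] replaces the expectation of a random discount times a cost by the product of their expectations. The same step appears in [5], whose model we do not analyze. In the serial model the two factors are dependent, because early observations both raise the discount weight and improve the decisions. This raises two questions: how much can the reduction lose, and can some other way of discounting lose less?

In Section II, we identify the problem that the reduction actually solves, give an exact repair, and find the worst-case loss. Section III contains the main result, a lower bound for all nonnegative discounting schedules. It shows that, when decisions never pause, the choice (1) is asymptotically the best possible, although it is not exact. In Section IV, we find how large a delay-dependent rescaling of costs must be to do better. Section V is a summary. We treat observation delays only. The constant-delay results of [1] are unaffected.

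## II. The Adjusted Discounting Factor

Let $X_1,X_2,\ldots$ be independent positive integer gaps, independent also of the randomness in the system's transitions. Throughout, their common distribution $\mu$ has finite support, mean $m$, variance $\sigma^2>0$, and smallest value $x_0$. In particular, $m>x_0\ge1$. State $s_j$ is observed at stage $T_j=X_1+\cdots+X_j$, with $T_0=0$. As in [1], costs reveal nothing about states that have not been observed.

At each stage, any observation that is due arrives first. The *lag* is then the number of actions selected so far minus the index of the latest observed state. In [1], the lag is limited by *freezing*: when it reaches a threshold $L$, decisions and transitions stop until it has returned to zero. At every other stage, including the one at which a freeze ends, one action is selected. We allow $2\le L\le\infty$, where $L=\infty$ means no freezing. Policies may use all available information and may randomize.

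Let $K_j$ be the index of the latest observed state when $a_j$ is selected. The *record* of $a_j$ is the list of arrival stages up to that moment. If $L=\infty$, then $a_j$ is selected at stage $j$. For every $L$, the lag is never negative, and an action is selected whenever it is zero. Hence $a_j$ is selected by stage $T_j$, and its record is determined by $X_1,\ldots,X_j$. For a fixed policy, it follows that

$$E_\pi[g(s_j,a_j)\mid X_1,X_2,\ldots]\ \text{ is a $[0,1]$-valued function of the record of } a_j, \tag{2}$$

and this function does not depend on the probabilities $\mu(x)$.

A *weighting* is a sequence $W=(W_j)$, where $W_j\ge0$ is a function of $X_1,\ldots,X_j$ and $0<\sum_jE[W_j]<\infty$. It defines the objective

$$Q^\pi=E_\pi\Big[\sum_{j\ge0}W_j\,g(s_j,a_j)\Big].$$

Minimizers exist, since $Q^\pi$ is continuous on the compact product space of history-dependent randomized policies. The *loss* of $W$ is

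$$\Delta(W)=\sup\,(V^\pi-V^*),$$

where $V^*=\min_\pi V^\pi$. The supremum is over all finite MDPs with costs in $[0,1]$ and all policies $\pi$ that minimize $Q^\pi$. A weighting may depend on $\gamma$, $\mu$, and $L$, but not on the MDP. Our lower bounds will hold however ties between minimizers are broken.

In [1], the cost $g(s_j,a_j)$ is collected at stage $T_{j+1}$ and discounted by $\beta_0^{T_{j+1}}$. By (2), we may average over $X_{j+1}$, which only contributes the factor $\gamma$. Thus the reduction of [1] is the weighting

$$W^0_j=\beta_0^{T_j}.$$

In asymptotic statements, $H\to\infty$ with $\mu$ and $L$ fixed. The letters $c$ and $C$ denote positive constants that do not depend on $H$.

### A. What the Reduction Optimizes

For $0<z\le1$, define

$$\nu(x)=\frac{\mu(x)z^x}{E[z^X]},\qquad W_j(z)=\frac{\gamma^jz^{T_j}}{(E[z^X])^j}.$$

This is the classical exponential change of measure [8]. Note that $W(\beta_0)=W^0$. Write $V^\pi_\nu$ for the total cost when the gaps have distribution $\nu$. Let $\delta_j$ be the total variation distance between the distributions of the record of $a_j$ under $\mu$ and under $\nu$, and let $D=\sum_j\gamma^j\delta_j$.

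*Lemma 1:* Under the weighting $W(z)$, every policy satisfies $Q^\pi=V^\pi_\nu$. If $\pi$ minimizes this objective to within $\eta$, then $V^\pi-V^*\le2D+\eta$. If $L=\infty$, then $V^\pi-V^*\le D+\eta$.

*Proof:* The likelihood ratio of the first $j$ gaps is $z^{T_j}/(E[z^X])^j$, so (2) gives the identity. It also gives $|V^\pi-V^\pi_\nu|\le D$ for every policy, and hence the first inequality.

For the second inequality, it suffices to show that $V^*_\nu\le V^*$. We use a garbling argument in the sense of Blackwell [9]. Since $\nu/\mu$ is nonincreasing, there is a coupling $X\le X'$ with $X\sim\nu$ and $X'\sim\mu$. Under $\nu$, the decision maker learns $X_i$ when $s_i$ arrives. It can then draw $X_i'$ from its conditional distribution given $X_i$, and ignore $s_i$ until stage $X'_1+\cdots+X'_i$. Without freezing, this reproduces the performance of any policy under $\mu$. ■

Thus, the reduction of [1] plans for a medium that is faster than the real one.

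For example, let $X$ be 1 or 2 with equal probability, and let $\gamma=3/8$. Then $\beta_0=1/2$ and $\nu(2)=1/3$. Take four states, *start*, 0, 1, and *end*, and two actions, 0 and 1.

- At *start*, action 0 costs $1/12$ and leads to *end*, which is absorbing and costless.
- At *start*, action 1 is free and leads to state 0 or 1 with equal probability.
- In state $i\in\{0,1\}$, action $i$ is free and the other action costs 1. Both lead to *end*.

The least true cost of starting with action 1 is $\gamma\mu(2)/2=3/32>1/12$. The reduction evaluates it as $\gamma\nu(2)/2=1/16<1/12$, and so selects the wrong action. Freezing plays no role in this example.

Lemma 1 also suggests a repair. Let $\beta_1\in(0,1)$ solve $E[\beta_1^{-X}]=1/\gamma$, and put

$$\mu_1(x)=\gamma\,\mu(x)\,\beta_1^{-x}. \tag{3}$$

Then $\mu_1$ is a distribution, $\sum_x\mu_1(x)\beta_1^x=\gamma$, and tilting $\mu_1$ by $\beta_1$ gives $\mu$. Hence the MDP of [1], built with gap distribution $\mu_1$ and discounting factor $\beta_1$, orders all policies exactly as $V^\pi$ does.

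Another exact option is to discount once per arrival rather than once per stage, which gives $W_j=\gamma^j$. This requires transition-dependent discounting, as is familiar from semi-Markov decision processes [10]. The lower bounds below concern what is possible without either change.

### B. The Worst-Case Loss

*Result 1:* Let $0<\gamma<1$.

1. For every $\mu$ and every $L>x_0$, we have $\Delta(W^0)>0$.
2. If $L=\infty$, then $\displaystyle\sup_\mu\Delta(W^0)=\frac{\gamma}{1-\gamma^2}$.

*Proof:* For the first claim, modify the example so that the bit drawn in $s_1$ is carried at no cost until it is tested by action $a_{x_0}$. Since $L>x_0$, this action is selected at stage $x_0$, and the bit is then known exactly when $X_1=x_0$. The least true cost of starting with action 1 is $\gamma^{x_0}(1-\mu(x_0))/2$. The reduction evaluates it as $\gamma^{x_0}(1-\nu(x_0))/2$, which is smaller because $\nu(x_0)>\mu(x_0)$. Give action 0 a cost strictly between the two.

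For the second claim, (1) gives $\mu\ge\gamma\nu$. Hence $\mu^{\otimes j}\ge\gamma^j\nu^{\otimes j}$ and $\delta_j\le1-\gamma^j$. By Lemma 1,

$$\Delta(W^0)\le\sum_j\gamma^j(1-\gamma^j)=\frac{\gamma}{1-\gamma^2}.$$

To approach this bound, take $\mu(1)=\gamma$ and $\mu(n)=1-\gamma$. By (1), $\nu(1)=\beta_0\to1$ as $n\to\infty$.

Let the initial state offer two free options. The first leads to an absorbing state that costs $\varepsilon$ per step. The second leads to a uniformly random state in $\{1,\ldots,M\}$. In state $i$, action $i$ is free and leads to a new uniformly random state in this set. Any other action costs 1 and leads to an absorbing state that costs 1 per step.

Under $\nu$, the second option can be followed at a cost of at most $\sum_j\gamma^j(1-\beta_0^j)$, which tends to zero. For large $n$, the reduction therefore selects it. Under $\mu$, one of the first $j$ gaps exceeds 1 with probability $1-\gamma^j$, and the first such gap forces a blind guess. The true cost of the second option is thus at least

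$$(1-1/M)\sum_j\gamma^j(1-\gamma^j),$$

whereas $V^*\le\varepsilon H$. Since $\varepsilon$ may be arbitrarily small and $M$ arbitrarily large, the claim follows. ■

Note that this loss is the fraction $\gamma/(1+\gamma)$ of the whole range of total costs. Five states, corresponding to $M=2$, already suffice to approach half of it. However, the gap distribution in this example depends on $\gamma$. We now fix the distribution.

*Lemma 2:* Let $z=e^{-\theta}$, where $\theta\ge0$ and $\theta H\to\kappa<\infty$. Then $D=O(\sqrt H)$. If $L=\infty$, then

$$D\le\Big(\frac{\kappa\sigma}{\sqrt{8m}}+o(1)\Big)\sqrt H .$$

*Proof:* Put $U_n=T_n-mn$. The total variation distance between $\mu^{\otimes n}$ and $\nu^{\otimes n}$ is

$$\mathrm{tv}_n=\tfrac12E\left|\frac{e^{-\theta U_n}}{E[e^{-\theta U_n}]}-1\right|.$$

The relative entropy of $\mu$ with respect to $\nu$ is $\ln E[e^{-\theta(X-m)}]=O(\theta^2)$. Pinsker's inequality therefore gives $\mathrm{tv}_n\le C\sqrt n/H$. Since $\delta_j\le \mathrm{tv}_j$, we obtain $D=O(\sqrt H)$.

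Suppose that $n/H\to y>0$. Since $e^{-x}-1+x\ge0$,

$$E|e^{-\theta U_n}-1+\theta U_n|=E[e^{-\theta U_n}]-1=O(1/H).$$

Thus $\mathrm{tv}_n=\frac12\theta E|U_n|+O(1/H)$. The central limit theorem and uniform integrability give $\sqrt H\,\mathrm{tv}_n\to\kappa\sigma\sqrt{y/(2\pi)}$.

Now let $L=\infty$, fix $\varepsilon>0$, and put $n_j=\lceil(1+\varepsilon)j/m\rceil$. If $T_{n_j}\ge j$, the first $n_j$ gaps determine the record of $a_j$. The mean of $\nu$ tends to $m$. For large $H$, Hoeffding's inequality therefore bounds the probability that $T_{n_j}<j$ by $e^{-cj}$ under both distributions. Hence $\delta_j\le \mathrm{tv}_{n_j}+2e^{-cj}$. By dominated convergence, using the Pinsker bound,

$$\limsup\frac D{\sqrt H}\le\kappa\sigma\sqrt{\frac{1+\varepsilon}{2\pi m}}\int_0^\infty\sqrt y\,e^{-y}dy=\kappa\sigma\sqrt{\frac{1+\varepsilon}{8m}} .$$

Let $\varepsilon\to0$. ■

For $z=\beta_0$, expanding (1) gives $\kappa=1/m$. Define

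$$c_\mu=\frac{\sigma}{(2m)^{3/2}}.$$

Lemmas 1 and 2 then show that

$$\Delta(W^0)=O(\sqrt H)\ \text{ for every }L,\qquad \Delta(W^0)\le(c_\mu+o(1))\sqrt H\ \text{ for }L=\infty. \tag{4}$$

## III. Arbitrary Discounting Schedules

A *schedule* is a weighting of the form $W_j=w(T_j)$. The function $w\ge0$ need not be geometric, monotone, or smooth. By (2), discounting the collection at stage $T_{j+1}$ by a nonnegative function $w_0$ of that stage is equivalent to the schedule $w(t)=E[w_0(t+X)]$.

We will show that no schedule improves on (4). First, we construct MDPs that turn a correlation between weights and information into a loss. Then, we show that every schedule whose mean weights are approximately correct has such a correlation.

### A. A Family of Examples

For $1\le k\le l$, let $\xi_{k,l}=\mathbf 1\{K_l\ge k\}$ indicate that $s_k$ has been observed when $a_l$ is selected. A *score* is a sequence $f=(f_j)_{j\ge0}$, zero for all large $j$, in which $f_j$ is a nondecreasing $[0,1]$-valued function of the indicators $\xi_{k,l}$ with $l<j$. Scores form a convex set. Every finitely supported deterministic sequence in $[0,1]$ is a score.

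*Lemma 3:* For every $L$ and every weighting $W$, there is a $\lambda\ge0$ such that

$$\sum_j\big|\gamma^j-\lambda E[W_j]\big|\le\Delta(W) \tag{5}$$

and, for every score $f$,

$$\Big|\sum_j\operatorname{Cov}(\lambda W_j,f_j)\Big|\le\Delta(W). \tag{6}$$

*Proof:* Put $q(f)=\sum_jE[W_jf_j]$ and $v(f)=\sum_j\gamma^jE[f_j]$. We first show that, for scores $f$ and $f'$,

$$q(f)<q(f')\quad\Longrightarrow\quad v(f)-v(f')\le\Delta(W). \tag{7}$$

Let both scores vanish from step $J$ onward. We build an MDP whose state contains a step counter that stops at $J$, a branch, and one register for each pair $1\le k\le l<J$. The branch is $f$ or $f'$, and is chosen by $a_0$.

On the transition into $s_k$, register $(k,l)$ receives an independent uniform symbol from $\{1,\ldots,M\}$. One component of $a_l$ is a guess of this symbol. The next transition overwrites the register with the indicator $\hat\xi_{k,l}$ that the guess was correct. The cost at step $j$ is $1-f_j(\hat\xi)$ or $1-f'_j(\hat\xi)$, according to the branch.

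A policy that repeats every symbol it has seen achieves $\hat\xi\ge\xi$. Conversely, if $\xi_{k,l}=0$, the symbol is independent of everything available when $a_l$ is selected. Every policy therefore has $\hat\xi\le\xi$ outside an event of probability at most $J^2/M$.

The scores are monotone and $W_0,\ldots,W_J$ are bounded. Hence, as $M\to\infty$, the least values of $Q^\pi$ and $V^\pi$ in branch $f$ tend to $\sum_jE[W_j]-q(f)$ and $H-v(f)$, respectively. The same holds for $f'$. If $q(f)<q(f')$, then for large $M$ every minimizer of $Q^\pi$ selects branch $f'$. Letting $M\to\infty$ proves (7).

Now consider the convex subset of the plane consisting of the points

$$(x,y)=\big(q(f)-q(f'),\,v(f)-v(f')\big).$$

By (7), it misses the open quadrant $\{x<0,\ y>\Delta(W)\}$. By separation, there are $\lambda,\lambda'\ge0$, not both zero, such that $\lambda'y-\lambda x\le\lambda'\Delta(W)$ on the set. Since some $E[W_j]$ is positive, the set has a point with $x<0$. Hence $\lambda'>0$, and we may take $\lambda'=1$. Thus, for all scores $f$ and $f'$,

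$$\sum_jE\big[(\gamma^j-\lambda W_j)(f_j-f'_j)\big]\le\Delta(W).$$

For (5), let $f_j$ and $f'_j$ indicate, for $j<J$, whether $\gamma^j-\lambda E[W_j]$ is positive or negative, and let $J\to\infty$. For (6), take $f'_j=E[f_j]$, and then exchange the two scores. ■

### B. A Renewal Estimate

The next lemma computes the covariance from the mean weights alone, without any regularity of $w$. Schedules correspond to $h=\tau=0$. The case $h=1$ is needed in Section IV.

*Lemma 4:* Let $h\in\{0,1\}$ and $w\ge0$, and suppose that

$$W_j=e^{-\tau j/H}w(T_j-hj),\qquad |\tau|\le C_0, \tag{8}$$

and that $\sum_j|E[W_j]-\gamma^j|\le C_0\sqrt H$. Fix $y_0>0$ and a smooth function $\psi$ with compact support in $(y_0,\infty)$. If $k\le y_0H$ and $F$ is a $[0,1]$-valued function of $X_1,\ldots,X_k$, then

$$\sum_j\psi(j/H)\operatorname{Cov}(W_j,F)=-\frac{1-\tau}{m-h}\operatorname{Cov}(T_k,F)\int_0^\infty\psi(y)e^{-y}dy+O(1). \tag{9}$$

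The error bound depends only on $\mu$, $C_0$, $y_0$, and $\psi$.

*Proof:* Put $Z_j=T_j-hj$, $\bar m=m-h>0$, and $p_j(t)=\Pr(Z_j=t)$. Let $d$ be the greatest common divisor of the support of $X-h$, and put $\rho=d/\bar m$. All values of $Z_j$ are multiples of $d$.

We begin with standard renewal calculations [11]. Let $t\ge0$ be a multiple of $d$, and let $r\ge1$. Then $\sum_j\binom{j+r-1}{r-1}p_j(t)$ is the coefficient of $\omega^{t/d}$ in

$$\big(1-E[\omega^{(X-h)/d}]\big)^{-r}.$$

The only pole of this rational function in the closed unit disk is at $\omega=1$, and it has order $r$. By partial fractions, the coefficient is a polynomial in $t$ with leading term $\rho(t/\bar m)^{r-1}/(r-1)!$, plus an exponentially small error. The cases $r=1,2,3$ give

$$\begin{aligned}
u(t):=\sum_jp_j(t)&=\rho+O(e^{-ct}),\\
\sum_j(j-t/\bar m)\,p_j(t)&=O(1),\\
\sum_j(j-t/\bar m)^2p_j(t)&=O(t+1).
\end{aligned}\tag{10}$$

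Let $\Psi(y)=e^{-\tau y}\psi(y)$. Choose $C_1$ so that $Z_j\le C_1H$ whenever $j/H$ lies in the support of $\psi$. For $\Phi\in\{\Psi,\Psi'\}$, every $k\le y_0H$, and every multiple $n\le C_1H$ of $d$, we claim that

$$\sum_{i\ge0}\Phi\Big(\frac{k+i}H\Big)p_i(n)=\rho\,\Phi\Big(\frac kH+\frac n{\bar mH}\Big)+O(1/H). \tag{11}$$

For $n<0$, the sum and the main term both vanish. For $n\ge0$, a Taylor expansion about $i=n/\bar m$, together with (10), gives (11) with $u(n)$ in place of $\rho$. The main term vanishes unless $n\ge cH$, so $u(n)$ may be replaced by $\rho$.

Let $\mathcal T=\{t\le C_1H:u(t)>0\}$. For $t\in\mathcal T$, put

$$R_t=\sum_j\Psi(j/H)\mathbf 1\{Z_j=t\}.$$

Only indices $j>k$ contribute. Applying (11) with $n=t-Z_k$, and recalling that $U_k=T_k-mk$, we obtain

$$E[R_t\mid X_1,\ldots,X_k]=\rho\,\Psi\Big(\frac{t-U_k}{\bar mH}\Big)+O(1/H).$$

Expand $\Psi$ about $t/(\bar mH)$. The second-order remainder has expected absolute value $O(E[U_k^2]/H^2)=O(1/H)$. Also, $|\operatorname{Cov}(T_k,F)|=O(\sqrt H)$. Using (11) once more, with $\Phi=\Psi'$ and with $0$ in place of $k$, we get

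$$\operatorname{Cov}(R_t,F)=-\frac{\operatorname{Cov}(T_k,F)}{\bar mH}\sum_j\Psi'(j/H)p_j(t)+O(1/H). \tag{12}$$

We will multiply (12) by $w(t)$ and sum over $\mathcal T$, so we need to bound $\sum_{\mathcal T}w(t)$. By the first line of (10), the positive values of $u$ are bounded below by some $c>0$. Put $C_2=C_1/\bar m+1$. By the third line, $\sum_{j>C_2H}p_j(t)=O(1/H)$ on $\mathcal T$. Hence, for large $H$,

$$\frac c2\sum_{t\in\mathcal T}w(t)\le\sum_{j\le C_2H}E[w(Z_j)]=\sum_{j\le C_2H}e^{\tau j/H}E[W_j]=O(H).$$

The summed error is therefore $O(1)$, and

$$\sum_j\psi(j/H)\operatorname{Cov}(W_j,F)=-\frac{\operatorname{Cov}(T_k,F)}{\bar m}\cdot\frac1H\sum_j(\psi'-\tau\psi)(j/H)\,E[W_j]+O(1).$$

By the hypothesis on the mean weights and integration by parts,

$$\frac1H\sum_j(\psi'-\tau\psi)(j/H)\,E[W_j]=(1-\tau)\int_0^\infty\psi(y)e^{-y}dy+O(H^{-1/2}).$$

This proves (9). ■

### C. No Freezing

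*Lemma 5:* Let $L=\infty$ and fix $C_0$. Uniformly over weightings of the form (8),

$$\Delta(W)\ge\Big(\frac{1-\tau}{m-h}\cdot\frac{\sigma}{\sqrt{8m}}-o(1)\Big)\sqrt H .$$

*Proof:* We may assume that $\tau\le1$ and that $\Delta(W)\le C\sqrt H$ for a suitable $C$, since otherwise there is nothing to prove. By (5), Lemma 4 then applies to $\lambda W$.

Fix points $0<y_1<\cdots<y_{I+1}$ and smooth functions $0\le\psi_i\le1$ with compact support in $(y_i,y_{i+1})$. Put $l_i=\lfloor y_iH\rfloor$, $k_i=\lfloor l_i/m\rfloor$, and

$$F_i=\xi_{k_i,l_i}=\mathbf 1\{T_{k_i}\le l_i\}.$$

Since $l_i-mk_i$ is bounded, the central limit theorem and uniform integrability give

$$\operatorname{Cov}(T_{k_i},F_i)=-(1+o(1))\,\sigma\sqrt{\frac{y_iH}{2\pi m}} .$$

The sequence $f_j=\sum_i\psi_i(j/H)F_i$ is a score. By (6) and (9),

$$\frac{\Delta(W)}{\sqrt H}\ge\frac{1-\tau}{m-h}\cdot\frac{\sigma}{\sqrt{2\pi m}}\sum_i\sqrt{y_i}\int_0^\infty\psi_i(y)e^{-y}dy-o(1).$$

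The points and functions can be chosen so that the sum is arbitrarily close to $\int_0^\infty\sqrt y\,e^{-y}dy=\sqrt\pi/2$. ■

Taking $h=\tau=0$ and using (4), we obtain the main result.

*Result 2:* Let $L=\infty$ and fix $\mu$. As $\gamma\to1$,

$$\inf_{\text{schedules }W}\Delta(W)\ \sim\ \Delta(W^0)\ \sim\ \frac{\sigma}{(2m)^{3/2}\sqrt{1-\gamma}} .$$

Note that the infimum allows a separate discount weight for every stage, tuned to both $\gamma$ and $\mu$. To first order, this freedom gains nothing over the single factor defined by (1).

### D. Freezing

One might hope that freezing removes the loss, since it keeps the lag bounded. The order of the loss is in fact unchanged.

*Result 3:* Fix $\mu$ and a finite $L>x_0$. There are $c,C>0$ such that, for all $\gamma$ sufficiently close to 1,

$$c\sqrt H\le\inf_{\text{schedules }W}\Delta(W)\le\Delta(W^0)\le C\sqrt H .$$

*Proof:* The upper bound is (4). For the lower bound, we construct a score that accumulates many short tests. Put $k=\lfloor H\rfloor$, $p=\mu(x_0)$, and

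$$N=\sum_{j=1}^{k-1}\xi_{j,j},\qquad N'=\sum_{j=1}^{k-1}\xi_{j,j}\,\xi_{j+1,j+x_0}.$$

If $\xi_{j,j}=1$, then $a_j$ is selected at stage $T_j$, with lag zero. Since $x_0<L$, the next $x_0$ actions are selected at consecutive stages. Hence

$$\xi_{j,j}\,\xi_{j+1,j+x_0}=\xi_{j,j}\,\mathbf 1\{X_{j+1}=x_0\}.$$

In particular, $N$ and $N'$ are functions of $X_1,\ldots,X_k$.

The indices $j$ with $K_j=j$ form a renewal process, because the lag process restarts at each of them. Before a freeze, the lag never decreases, and every gap of length at least 2 increases it. Thus, after a renewal, a freeze begins before the end of the $L$th such gap, and it produces a renewal at most $L$ indices later. The recurrence time therefore has an exponential tail.

When the recurrence time has finite variance, the number of renewals up to $k$ has mean asymptotic to a positive multiple of $k$ and variance $O(k)$ [11]. Thus $E[N]\ge ck$ for large $k$, and $\operatorname{Var}(N)=O(k)$.

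Next,

$$N'-pN=\sum_{j=1}^{k-1}\xi_{j,j}\big(\mathbf 1\{X_{j+1}=x_0\}-p\big)$$

is a sum of bounded martingale differences. It follows that $\operatorname{Var}(N')=O(k)$ and that

$$\operatorname{Cov}(N'-pN,T_k)=p(x_0-m)E[N]\le-ck .$$

So the covariance of $T_k$ with at least one of $N$ and $N'$ has absolute value of order $k$. Center that count, divide it by $\sqrt k$, and call the result $G$. Then $\|G\|_2=O(1)$ and $|\operatorname{Cov}(G,T_k)|\ge c\sqrt k$.

Let $G_R=\max\{-R,\min\{G,R\}\}$. Since $\|U_k\|_4=O(\sqrt k)$, the inequalities of Hölder and Chebyshev give

$$|\operatorname{Cov}(G-G_R,T_k)|\le\|G\|_2\,\Pr(|G|>R)^{1/4}\,\|U_k\|_4=O\big(\sqrt{k/R}\big).$$

For a sufficiently large fixed $R$, the variable $F=\frac12+G_R/(2R)$ therefore satisfies $|\operatorname{Cov}(F,T_k)|\ge c'\sqrt H$ for some $c'>0$. It is a nondecreasing $[0,1]$-valued function of indicators $\xi_{i,l}$ with $l<k+x_0$.

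Choose a nonzero smooth function $0\le\psi\le1$ with support in $(2,3)$. For large $H$, the sequence $f_j=\psi(j/H)F$ is a score. Let $W$ be a schedule, for which we may assume that $\Delta(W)\le\sqrt H$. By (5), Lemma 4 applies to $\lambda W$ with $h=\tau=0$. Then (6) and (9) give $\Delta(W)\ge c\sqrt H$. ■

## IV. Delay-Dependent Multipliers

We return to $L=\infty$ and to a constant discounting factor $\beta\in(0,1)$. We now allow each cost to be rescaled according to the delay $T_j-j$ with which its state was observed:

$$W_j=\beta^{T_j}\phi(T_j-j),\qquad 1\le\phi\le B. \tag{13}$$

This delay can be read from the augmented state of [1], as the lag minus the time since the last arrival. By (2), a multiplier in $[1,B]$ that depends on the lag and on the last gap at the time of collection also reduces to (13), up to a constant factor.

The unbounded choice $\beta=\gamma$ and $\phi(t)=\gamma^{-t}$ is exact. However, the MDPs of [1] have bounded costs, so we ask how much a given range $B$ achieves.

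*Result 4:* Let $L=\infty$, and fix $\mu$ and $b\ge0$. Let $B=B(H)\ge1$ satisfy $\ln B/\ln H\to b$. Then the infimum of $\Delta(W)$ over all weightings (13) is

$$\Big(c_\mu\max\Big\{0,\ 1-\frac{2b}{m-1}\Big\}+o(1)\Big)\sqrt H .$$

*Proof:* We first prove the lower bound, for which we may assume that $\Delta(W)=O(\sqrt H)$. Write $\beta=e^{-\tau/H}$ and $E[\beta^X]=e^{-\zeta/H}$. Since $X\ge1$, we have $0<\tau\le\zeta$. With $\lambda$ from Lemma 3,

$$\lambda e^{-\zeta j/H}\le\lambda E[W_j]\le\lambda Be^{-\zeta j/H}. \tag{14}$$

Fix $0<\varepsilon<1/2$, and consider the $\lfloor H\rfloor$ indices that follow $(\frac12-\varepsilon)H\ln H$. The sum of $\gamma^j$ over them is of order $H^{1/2+\varepsilon}$. By (5), for large $H$ one of them satisfies $\lambda E[W_j]\ge\gamma^j/2$. For this index, $j/H=(\frac12-\varepsilon+o(1))\ln H$, and (14) gives

$$(\zeta-1)\,j/H\le\ln\lambda+\ln B+O(1). \tag{15}$$

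The term $j=0$ of (5) gives $\lambda=O(\sqrt H)$, so (15) shows that $\zeta$ is bounded. Summing the left inequality in (14) and using (5), we then get $\lambda H/\zeta\le2H$ for large $H$. Thus $\lambda=O(1)$. Returning to (15) and letting $\varepsilon\to0$, we obtain $\zeta\le1+2b+o(1)$.

Since $\tau$ is bounded, $\zeta=m\tau+O(1/H)$. Therefore

$$\frac{1-\tau}{m-1}\ge\frac1m\Big(1-\frac{2b}{m-1}\Big)-o(1).$$

The weighting (13) has the form (8), with $h=1$ and $w(t)=\beta^t\phi(t)$. Lemma 5 now gives the lower bound.

For the upper bound, the case $b=0$ follows from (4). For $b>0$, fix $0<\alpha<\min\{1,2b/(m-1)\}$. Choose $z\in(0,1)$ with $E[z^X]=\gamma e^{\alpha/H}$, and put

$$\beta=ze^{-\alpha/H},\qquad\phi(t)=\min\{e^{\alpha t/H},B\}.$$

Without the cap $B$, this is exactly the weighting $W(z)$ of Lemma 1, and Lemma 2 applies with $\kappa=(1-\alpha)/m$. The cap lowers the objective of any policy by at most

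$$\eta=\sum_j\gamma^j\,{\Pr}_\nu\big(T_j-j>(H\ln B)/\alpha\big).$$

Choose $\varepsilon>0$ with $(\frac12+\varepsilon)(m-1)<b/\alpha$. The mean of $\nu$ is at most $m$. For $j\le(\frac12+\varepsilon)H\ln H$, Chebyshev's inequality therefore bounds the probability above by $O(1/(H\ln H))$. The remaining terms sum to $O(H^{1/2-\varepsilon})$. Hence $\eta=o(\sqrt H)$.

A minimizer of the capped objective minimizes the uncapped one to within $\eta$. By Lemmas 1 and 2, its loss is at most $(c_\mu(1-\alpha)+o(1))\sqrt H$. Finally, let $\alpha$ increase to $\min\{1,2b/(m-1)\}$. ■

Note that a range that is bounded, or grows more slowly than every power of $H$, gives no first-order improvement. The $\sqrt H$ term vanishes exactly when $b\ge(m-1)/2$. In the notation of [1], this threshold is $E[O]/2$.

## V. Summary

We examined asynchronous cost collection for observations that arrive in order, with bounded, independent, identically distributed, nonconstant gaps. The reduction of [1] solves the control problem for an exponentially tilted gap distribution. Without freezing, its worst-case loss is $\gamma/(1-\gamma^2)$ over all gap distributions, and is asymptotic to $\sigma(2m)^{-3/2}\sqrt H$ for a fixed one.

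The second figure is also the best that any nonnegative discounting schedule achieves. Freezing at a fixed threshold above the shortest gap does not change its order. With a constant discounting factor and no freezing, delay-dependent multipliers reduce its constant only if their range grows like a power of $H$. In practice, one should either discount once per arrival or plan with the corrected gap distribution (3).

The examples behind Results 2–4 have state and action spaces that grow with $H$. We have not determined the worst-case loss when their sizes and the gap distribution are all fixed, nor the sharp constant under freezing.
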